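\documentclass{llncs}
\usepackage{amsmath,amssymb}
\begin{document}

\title{A Short Proof of Takhanov's Dichotomy for the Extended Minimum Cost Homomorphism Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle
\sloppy

\begin{abstract}
Let $A$ be a finite set and $R$ a finite set of cost functions on $A$. In the problem $MinHom_R(\Gamma)$, variables are subject to constraints from a language $\Gamma$, and we minimize a weighted sum of the costs of their values. Takhanov classified the complexity of this problem when $\Gamma$ contains all unary relations and any two elements of $A$ are distinguished by some function in $R$. We give a short, self-contained proof of this classification, with the same hypotheses and the same criterion. The main observation is that, in the tractable case, the conflicts among the values used by an optimal solution of a linear relaxation form a comparability graph. Such a solution can be rounded without loss by a single threshold. The proof uses no dichotomy or bounded width theorem, no theory of perfect graphs and no classification of boolean clones.
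\end{abstract}

\section{Introduction}

A constraint satisfaction problem ($CSP$) asks for an assignment of values to variables that obeys given constraints. In a valued problem ($VCSP$) the constraints are replaced by cost functions. Minimum cost homomorphism problems lie between the two: the constraints must be obeyed, and costs are attached to single variables.

\begin{definition}
Let $A$ be a finite set, $\Gamma$ a finite set of relations over $A$, and $R$ a finite set of functions from $A$ to $\mathbb N$. The problem $MinHom_R(\Gamma)$ is as follows.

\noindent{\bf Instance:} A finite set $V$ of variables, a set of constraints $((v_1,\dots,v_n),\rho)$ with $v_i\in V$ and $\rho\in\Gamma$ of arity $n$, and weights $w_{vr}\in\mathbb N$ for $v\in V$, $r\in R$.

\noindent{\bf Solution:} A map $f:V\to A$ with $(f(v_1),\dots,f(v_n))\in\rho$ for every constraint.

\noindent{\bf Measure (to be minimized):} $\sum_{v\in V}c_v(f(v))$, where $c_v(a)=\sum_{r\in R}w_{vr}r(a)$.
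\end{definition}

If $R$ consists of the indicator functions of the elements of $A$, this is the problem $MinHom$, introduced for graphs in \cite{gryt} and classified by Takhanov \cite{stacs}. If $A\subseteq\mathbb N$ and $R=\{x\mapsto \max A-x\}$, it is the maximum solution problem. In \cite{ext}, Takhanov proved a dichotomy for every $R$ that distinguishes all elements of $A$ and every $\Gamma$ that contains all unary relations. This is Theorem~\ref{main} below, and our purpose is to give a simple proof of it.

The known arguments rest on substantial theorems. The algorithm in \cite{ext} first uses Bulatov's results on conservative $CSP$s \cite{bulatov} and then calls the algorithm of \cite{stacs}. The latter needs a long analysis to show that certain graphs are perfect, followed by optimization over perfect graphs. Uppman \cite{uppman} classified the problem for arbitrary $R$, but his algorithm ends with a call to that of \cite{ext}. Kolmogorov and \v Zivn\'y \cite{kz} extended \cite{stacs} to conservative valued languages, using part of \cite{stacs} in the proof. The simplest previous route to such dichotomies that we know is due to Thapper and \v Zivn\'y \cite{tz15,tz17}. It covers all valued languages that express an injective unary function, which is far more than we treat. It depends on the bounded width theorem of Barto and Kozik \cite{bk}, and its criterion is stated in terms of fractional polymorphisms, so it must still be matched with the criterion of \cite{ext}.

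Our proof of Theorem~\ref{main} takes two facts from outside: linear programming is in P \cite{khachiyan}, and vertex cover is NP-hard \cite{karp}. Following Thapper and \v Zivn\'y, we solve a Sherali--Adams relaxation and apply polymorphisms to its solution. The new step is Lemma~\ref{conflict}, which shows that the conflicts among the variable/value pairs in use are the comparabilities of a partial order. Threshold rounding along this order settles feasibility and optimality together.

This step has two close predecessors. Gutin, Rafiey and Yeo \cite{gry} used comparability graphs to solve $MinHom$ for particular target digraphs. Cohen, Cooper and Jeavons \cite{ccj} used modular decomposition to reduce instances with a tournament pair multimorphism to submodular minimization. Our hardness proof and our construction of polymorphisms are shortened versions of arguments in \cite{stacs,ext}, and we give them in full.

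Section 2 fixes the notation. Section 3 states the theorem and treats the NP-hard case. Section 4 contains a lemma on graphs, Section 5 constructs the operations that we need, and Section 6 completes the proof. Section 7 lists some remaining questions.

\section{Algebraic description of constraint languages}

A {\em clone} on $A$ is a set of operations that contains the projections and is closed under composition. It is {\em conservative} if $f(x_1,\dots,x_n)\in\{x_1,\dots,x_n\}$ for each of its operations $f$. Operations act on tuples and on assignments coordinatewise. For a clone $F$, let $Inv(F)$ be the set of {\em invariant} relations, those closed under all operations of $F$. A relation defined from invariant relations by conjunction and existential quantification is invariant. The relation {\em generated} by tuples $t_1,\dots,t_n$ is $\{f(t_1,\dots,t_n)\mid f\in F\text{ is $n$-ary}\}$, and it is invariant too.

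From now on $F$ is a conservative clone on $A$, so all unary relations are invariant. The motivating example is the clone of all operations preserving a language that contains every unary relation.

\begin{definition}
The clone $F$ is {\em $R$-tractable} if $MinHom_R(\Gamma)$ is solvable in polynomial time for all finite $\Gamma\subseteq Inv(F)$. It is {\em $R$-NP-hard} if $MinHom_R(\Gamma)$ is NP-hard for some such $\Gamma$.
\end{definition}

\begin{definition}
Put $E(R)=\{(a,b)\mid r(a)>r(b)\text{ for some }r\in R\}$. The {\em undirected preference graph} $UG(R)$ has vertex set $A$ and an edge $\{a,b\}$ for each $(a,b)\in E(R)$.
\end{definition}

\begin{definition}
Let $a\ne b$. A binary operation $f$ {\em realizes} $(a,b)$ if $f(a,b)=f(b,a)=b$, and $(a,b)$ is {\em realizable} if some $f\in F$ realizes it. A ternary operation $m$ is {\em arithmetical on $\{a,b\}$} if
\[
m(x,x,y)=m(y,x,x)=m(y,x,y)=y\qquad\text{for all }x,y\in\{a,b\}.
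\]
\end{definition}

It does not matter whether zero weights are allowed. Indeed, take an integer $K>|V|\sum_{r\in R}\max r$ and replace each weight $w$ by $Kw+1$. Every solution that is optimal for the new weights is optimal for the old ones. We therefore allow zero weights in reductions and assume positive weights in the algorithm.

\section{The local conditions and the NP-hard case}

\begin{definition}
The clone $F$ satisfies the {\em necessary local conditions for $R$} if, for every $(a,b)\in E(R)$, the pair $(a,b)$ is realizable or some operation of $F$ is arithmetical on $\{a,b\}$.
\end{definition}

In \cite{ext} the same conditions are listed in two cases, according to whether $(b,a)$ also lies in $E(R)$.

\begin{definition}
The vertices of the graph $T_F^R$ are the pairs $(a,b)\in E(R)$ such that both $(a,b)$ and $(b,a)$ are realizable. Two vertices are adjacent if no operation of $F$ realizes both.
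\end{definition}

\begin{theorem}[Takhanov \cite{ext}]\label{main}
Let $F$ be a conservative clone that satisfies the necessary local conditions for $R$, and let $UG(R)$ be complete. Then $F$ is $R$-tractable if $T_F^R$ is bipartite, and $R$-NP-hard if it is not.
\end{theorem}

We start with hardness. For pairs $e=(a,b)$ and $e'=(c,d)$ in $E(R)$, put
\[
XOR(e,e')=\{(a,d),(b,c)\},\qquad OR(e,e')=\{(a,d),(b,c),(a,c)\}.
\]
These are the usual boolean relations if the first entry of each pair is read as $1$ and the second as $0$. We use this reading throughout the section.

\begin{lemma}\label{cycle}
Let $\ell\ge1$ be odd and let $e_0,\dots,e_{\ell-1}\in E(R)$. If $OR(e_i,e_{i+1})$ is invariant for every $i$ modulo $\ell$, then $F$ is $R$-NP-hard.
\end{lemma}

\begin{proof}
Inserting two new vertices into an edge of a graph raises the minimum size of a vertex cover by exactly one, as observed by Poljak \cite{poljak}. Hence vertex cover remains NP-hard after every edge is replaced by a path of length $\ell$. In such a graph, give type $0$ to the old vertices and types $1,\dots,\ell-1$, in order, to the inner vertices of each path.

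Write $e_i=(a_i,b_i)$. Regard a vertex of type $i$ as a variable restricted to $\{a_i,b_i\}$, and impose $OR(e_i,e_{i+1})$ on consecutive vertices of each path. The solutions then correspond to the vertex covers. Choose $r_i\in R$ with $\delta_i=r_i(a_i)-r_i(b_i)>0$, and let $\Delta=\prod_i\delta_i$. A variable of type $i$ gets weight $\Delta/\delta_i$ for $r_i$ and weight $0$ for the other functions. The measure is a constant plus $\Delta$ times the size of the cover. \qed
\end{proof}

\begin{lemma}\label{hard}
If $T_F^R$ is not bipartite, then $F$ is $R$-NP-hard.
\end{lemma}

\begin{proof}
We claim that vertices $e=(a,b)$ and $e'=(c,d)$, possibly equal, are adjacent if and only if $OR(e,e')$ or $XOR(e,e')$ is invariant. An operation realizing both vertices maps $(a,d),(b,c)$ to $(b,d)$, so it preserves neither relation. Conversely, if neither relation is invariant, then the relation generated by $(a,d),(b,c)$ contains $(b,d)$. Thus $f(a,b)=b$ and $f(d,c)=d$ for some $f\in F$. If $h\in F$ realizes $e$ and $h'\in F$ realizes $e'$, then $f(h'(x,y),h(x,y))$ realizes both. This proves the claim.

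Let $e_0,\dots,e_{\ell-1}$ be a shortest odd cycle. As $T_F^R$ has no loops, $\ell\ge3$. Suppose that one of its edges carries an invariant $XOR$, say $XOR(e_1,e_2)$. Compose an invariant $OR$ or $XOR$ on $e_0e_1$, this $XOR$, and an invariant $OR$ or $XOR$ on $e_2e_3$. The result contains $(1,0)$ and $(0,1)$. It omits $(0,0)$, because an initial $0$ forces the values $1,0,1$ in turn. So $e_0$ and $e_3$ are adjacent, which gives a loop or a shorter odd cycle. Hence every edge of the cycle carries an invariant $OR$, and Lemma~\ref{cycle} applies. \qed
\end{proof}

The next statement is not needed for Theorem~\ref{main}, but it completes the dichotomy. In \cite{ext} it comes from Post's classification of boolean clones.

\begin{proposition}
If $F$ violates the necessary local conditions for $R$, then it is $R$-NP-hard.
\end{proposition}

\begin{proof}
Let the conditions fail at $e=(1,0)\in E(R)$. By Lemma~\ref{cycle} with $\ell=1$, we may assume that $OR(e,e)$ is not invariant. The relation generated by $(1,0),(0,1)$ omits $(0,0)$, so it is $XOR(e,e)$. Thus the operations of $F$ commute with negation on $\{0,1\}$.

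Let $\tau$ be generated by $(1,0,0),(0,1,0),(0,0,1)$. It is symmetric in its coordinates. It has no tuple with exactly two ones, since an operation producing $(1,0,1)$ would be arithmetical on $\{0,1\}$. It omits $(0,0,0)$, since otherwise $\tau(\neg x,\neg y,0)$ would define $OR(e,e)$.

Now take an instance of positive one-in-three satisfiability, which is NP-complete \cite{schaefer}. Impose $\tau$ on each clause. Fix $r\in R$ with $r(1)>r(0)$, let $w_{vr}$ be the number of occurrences of $v$, and set the other weights to $0$. Each clause then contributes at least $r(1)+2r(0)$ to the measure, with equality exactly when it contains a single one. So the optimum decides the instance. \qed
\end{proof}

\section{A criterion for comparability graphs}

A graph is a {\em comparability graph} if its vertices can be partially ordered so that two distinct vertices are adjacent exactly when they are comparable. Let $D$ be a finite digraph without loops, and $G$ its underlying simple graph. Call an edge $pq$ of $G$ {\em double} if both $p\to q$ and $q\to p$ are arcs.

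Without double edges, the following lemma is a theorem of Ghouila-Houri \cite{gh}. The proof is the classical argument by substitution (see also \cite{gallai}).

\begin{lemma}\label{graph}
The graph $G$ is a comparability graph if the following conditions hold.
\begin{itemize}
\item[(G1)] If $p,p'$ are non-adjacent and both are adjacent to $q$, then $p\to q\Leftrightarrow p'\to q$ and $q\to p\Leftrightarrow q\to p'$.
\item[(G2)] No induced path on four vertices has three double edges.
\end{itemize}
\end{lemma}

\begin{proof}
Both conditions pass to induced subgraphs, and we use induction on the number of vertices. Suppose first that $D$ has no directed cycle of length $2$ or $3$. If $p\to q\to s$, then $p$ and $s$ are adjacent, since otherwise (G1) gives $s\to q$. As $s\to p$ is excluded, we have $p\to s$. So $\to$ is itself the required order.

Otherwise let $\ell\in\{2,3\}$ be the length of a shortest directed cycle. Consider families of disjoint nonempty vertex sets $X_i$, indexed modulo $\ell$, such that
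\begin{itemize}
\item each $X_i$ induces a connected subgraph of the complement of $G$, and
\item $x\to y$ for all $x\in X_i$ and $y\in X_{i+1}$.
\end{itemize}
The cycle provides such a family. Choose one whose union $X$ is largest.

We claim that if $z\notin X$ is non-adjacent to some $x\in X_i$, then $z$ has no neighbour in $Y=X\setminus X_i$. If $z$ were adjacent to all of $Y$, then by (G1) it could be added to $X_i$. So, if the claim fails, $z$ has a neighbour $y$ and a non-neighbour $y'$ in $Y$.
\begin{itemize}
\item Let $\ell=2$. Since $Y$ is connected in the complement, we can choose $y,y'$ non-adjacent. Then $z,y,x,y'$ is an induced path. Its edges $yx$ and $xy'$ are double, and so is $zy$ by (G1). This contradicts (G2).
\item Let $\ell=3$. We can choose $y,y'$ in different parts of $Y$. Two applications of (G1) give $x\to y\Leftrightarrow z\to y\Leftrightarrow y'\to y$. This is impossible, because $x,y,y'$ span a directed triangle without double edges.
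\end{itemize}
This proves the claim. Applying it again, with a vertex of $Y$ in place of $x$, shows that such a $z$ has no neighbour in $X_i$ either. So each vertex outside $X$ is adjacent to all of $X$ or to none of it.

By induction, the graph on each $X_i$ has a suitable order. Placing these orders one above another gives an order for $X$. Again by induction, there is an order for the graph obtained from $G$ by deleting all but one vertex of $X$. Substituting the ordered set $X$ for that vertex gives an order for $G$. \qed
\end{proof}

\section{Structure of clones with a bipartite graph $T_F^R$}

The operations below are the weak tournament pair and the arithmetical operation of \cite{ext}.

\begin{lemma}\label{ops}
Assume the hypotheses of Theorem~\ref{main}, and let $T_F^R$ be bipartite. Then $F$ contains binary operations $\phi,\psi$ and a ternary operation $m$ such that every two-element set $B\subseteq A$ is of one of three kinds.
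\begin{itemize}
\item A {\em lattice pair}: $\phi$ and $\psi$ are the two different commutative conservative operations on $B$.
\item An {\em arithmetical pair}: $\phi(x,y)=x$ and $\psi(x,y)=y$ on $B$, and $m$ is arithmetical on $B$.
\item A {\em dominated pair}: $B=\{a,b\}$, both $\phi$ and $\psi$ realize $(a,b)$, and $r(b)\le r(a)$ for all $r\in R$, with strict inequality for some $r$.
\end{itemize}
\end{lemma}

\begin{proof}
For every independent set $S$ of $T_F^R$, one operation of $F$ realizes all members of $S$. For $|S|\le2$ this holds by definition. Otherwise take distinct $e_1,e_2,e_3\in S$ and, by induction, operations $f_i$ realizing $S\setminus\{e_i\}$. Then $f_3(f_1(x,y),f_2(x,y))$ realizes $S$.

Call $B$ {\em commutative} if some binary operation of $F$ is commutative on it. Among the operations realizing the first colour class of $T_F^R$, choose $\phi$ to be commutative on as many sets $B$ as possible. Then $\phi$ is commutative on every commutative $B$. Indeed, if $f$ is commutative on $B$, then so is $f(\phi(x,y),\phi(y,x))$, and this operation agrees with $\phi$ wherever $\phi$ is commutative. Choose $\psi$ in the same way for the second class.

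On a non-commutative $B$, every binary operation of $F$ is a projection. Replace $\phi$ by $\phi(x,\phi(y,x))$ and $\psi$ by $\psi(y,\psi(x,y))$. This changes nothing on commutative sets, and on the others it gives $\phi(x,y)=x$ and $\psi(x,y)=y$.

Let $B=\{a,b\}$ be commutative but not a lattice pair, say with $\phi$ and $\psi$ both realizing $(a,b)$. Suppose that $(b,a)\in E(R)$. The local conditions then make $(b,a)$ realizable, because if $n\in F$ is arithmetical on $B$, then $n(x,\phi(x,y),y)$ realizes $(b,a)$. So $(b,a)$ is a vertex of $T_F^R$ and is realized by $\phi$ or $\psi$, a contradiction. Thus $(b,a)\notin E(R)$, and $(a,b)\in E(R)$ because $UG(R)$ is complete. So $B$ is dominated.

Finally, we construct $m$ by treating the non-commutative sets one at a time, starting from a projection. Suppose that $m$ is arithmetical on the sets treated so far, but not on the next set $B$. One of $m(x,x,y)$, $m(y,x,x)$, $m(y,x,y)$ then differs from $y$ on $B$. Call it $s(x,y)$. It equals $x$ on $B$ and $y$ on the earlier sets. By the completeness of $UG(R)$ and the local conditions, some $n\in F$ is arithmetical on $B$. Now $s(n(x,y,z),m(x,y,z))$ is arithmetical on $B$ and on the earlier sets. \qed
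\end{proof}

\begin{corollary}\label{maj}
In the setting of Lemma~\ref{ops}, some $g\in F$ satisfies $g(x,x,y)=g(x,y,x)=g(y,x,x)=x$ on all lattice pairs and all arithmetical pairs.
\end{corollary}

\begin{proof}
The identities hold for $g_1=\psi(\psi(\phi(x,y),\phi(x,z)),\phi(y,z))$ on lattice pairs and for $g_2=m(x,m(x,y,z),z)$ on arithmetical pairs. The operation $g=\phi(\psi(g_1,g_2),g_1)$ equals $g_1$ on the former and $g_2$ on the latter. \qed
\end{proof}

\section{Proof of Theorem \ref{main}}

By Lemma~\ref{hard}, only the bipartite case remains. Fix $\phi,\psi,m,g$ as in Section 5 and a finite $\Gamma\subseteq Inv(F)$. We may assume that $\Gamma$ contains all unary relations. Let $k\ge4$ bound the arities in $\Gamma$, and take an instance with positive weights. Below, $U$ ranges over the nonempty sets of at most $k$ variables.

We use the following Sherali--Adams relaxation \cite{sa}. For each $U$, the unknown $\mu_U$ is a probability distribution on the assignments $U\to A$ that satisfy all constraints whose variables lie in $U$. For $U'\subseteq U$, we require $\mu_{U'}$ to be the marginal of $\mu_U$. Writing $\mu_v$ for $\mu_{\{v\}}$, we minimize
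\[
\sum_{v\in V}\sum_{a\in A}\mu_v(a)\,c_v(a).
\]
This linear program has polynomial size. Each solution of the instance gives a feasible point whose value is its measure. In particular, if the program is infeasible, then the instance has no solution. Otherwise fix an optimal $\mu$, and let $B_v$ be the support of $\mu_v$. We show that some solution has measure equal to the value of $\mu$.

\begin{lemma}\label{nodom}
No $B_v$ contains a dominated pair.
\end{lemma}

\begin{proof}
We average as in \cite{tz15}. Draw $x,y$ independently from $\mu_U$, and output $\phi(x,y)$ or $\psi(x,y)$, each with probability $1/2$. The resulting distributions are feasible, since the operations preserve the constraints and commute with restriction. By Lemma~\ref{ops},
\[
c_v(\phi(a,b))+c_v(\psi(a,b))\le c_v(a)+c_v(b)\qquad\text{for all }a,b\in A.
\]
The weights are positive, so the inequality is strict on dominated pairs. A dominated pair inside $B_v$ would therefore contradict the optimality of $\mu$. \qed
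\end{proof}

Let $H_U$ be the closure of the support of $\mu_U$ under $F$. Its members satisfy all constraints inside $U$. For $U'\subseteq U$, the restrictions of its members to $U'$ form exactly $H_{U'}$, because the same is true of the supports. By conservativity, $H_{\{v\}}=B_v$.

A {\em point} of the variable $v$ is a pair $(v,a)$ with $a\in B_v$. We identify an assignment with its set of points. Two points {\em conflict} if no member of any $H_U$ contains both. Distinct points of one variable conflict, and no point conflicts with itself. If two points do not conflict, then they lie in a common member of $H_U$ for {\em every} $U$ containing their variables.

\begin{lemma}\label{solution}
If $f\in\prod_{v\in V}B_v$ contains no two conflicting points, then $f$ is a solution.
\end{lemma}

\begin{proof}
This is the argument of Baker and Pixley \cite{bp}. We show by induction on $|U|$ that $f|_U\in H_U$. For $|U|\le2$ this is the assumption. Otherwise take distinct $u_1,u_2,u_3\in U$. By induction there are $x_i\in H_U$ that agree with $f$ on $U\setminus\{u_i\}$. By Lemma~\ref{nodom} and Corollary~\ref{maj}, $f|_U=g(x_1,x_2,x_3)\in H_U$. Since each constraint lies inside some $U$, the map $f$ is a solution. \qed
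\end{proof}

\begin{lemma}\label{conflict}
The graph on the points whose edges are the conflicts is a comparability graph.
\end{lemma}

\begin{proof}
We direct the edges and verify the conditions of Lemma~\ref{graph}.

\smallskip\noindent{\em The arcs.}
Let $p=(u,a)$ and $q=(v,b)$ conflict. A {\em witness} for $(p,q)$ is a pair $(x,y)$ of members of one $H_U$ with $p\in x$ and $q\in y$. Witnesses exist, and they satisfy $p\notin y$ and $q\notin x$. By Lemma~\ref{nodom}, each of $p,q$ lies in exactly one of $\phi(x,y)$ and $\psi(x,y)$. They cannot lie in the same one, so
\begin{equation}\label{arc}
p\in\phi(x,y)\iff q\notin\phi(x,y).
\end{equation}
The left side says that $\phi(a,y(u))=a$, which does not involve $x$. The right side says that $\phi(x(v),b)\ne b$, which does not involve $y$. Given two witnesses, we can restrict both to $\{u,v\}$ and pass from one to the other by changing first $x$ and then $y$. Hence the common truth value of the two sides of (\ref{arc}) does not depend on the witness. Write $p\to q$ if it is true.

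Since $(y,x)$ is a witness for $(q,p)$, we have
\[
p\to q\iff\phi(a,y(u))=a,\qquad q\to p\iff\phi(y(u),a)\ne a.
\]
Exactly one of these holds if $\{a,y(u)\}$ is a lattice pair, and both hold if it is an arithmetical pair. So every conflict carries at least one arc. Moreover, by the symmetry between $p$ and $q$, if $pq$ is double then $\{x(u),y(u)\}$ and $\{x(v),y(v)\}$ are arithmetical pairs for every witness $(x,y)$.

\smallskip\noindent{\em Condition (G1).}
Let $p$ and $p'$ conflict with $q$ but not with each other. Choose $x\ni p,p'$ and $y\ni q$ in one $H_U$. Both $p\to q$ and $p'\to q$ are equivalent to $q\notin\phi(x,y)$. Both $q\to p$ and $q\to p'$ are equivalent to $q\in\phi(y,x)$.

\smallskip\noindent{\em Condition (G2).}
First let $pq$ be a double edge, with variables $u,v$ and a witness $(x,y)$ in $H_U$ as above. Then every $t\in H_U$ satisfies
\begin{equation}\label{rect}
t(u)=y(u)\ \Longrightarrow\ t(v)\ne x(v).
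\end{equation}
Otherwise $m(x,t,y)$ would take the value $m(x(u),y(u),y(u))=x(u)$ at $u$ and the value $m(x(v),x(v),y(v))=y(v)$ at $v$, so it would contain both $p$ and $q$.

Now suppose that $p_1,p_2,p_3,p_4$ is an induced path with three double edges. Let $v_i$ be the variable of $p_i$, and let $U=\{v_1,\dots,v_4\}$. The three non-edges give members of $H_U$
\[
x\ni p_1,p_3,\qquad y\ni p_1,p_4,\qquad z\ni p_2,p_4.
\]
Put $t=m(x,y,z)$. Both $(x,z)$ and $(y,z)$ are witnesses for $(p_1,p_2)$. As $x(v_1)=y(v_1)$ and the pair $\{x(v_1),z(v_1)\}$ is arithmetical, $t(v_1)=z(v_1)$. By (\ref{rect}), $t(v_2)$ differs from $x(v_2)$ and from $y(v_2)$. Since $m$ is conservative, $t(v_2)=z(v_2)$, that is, $p_2\in t$.

Likewise, $(y,x)$ and $(z,x)$ are witnesses for $(p_4,p_3)$, and $y(v_4)=z(v_4)$ gives $t(v_4)=x(v_4)$. By (\ref{rect}) and conservativity, $t(v_3)=x(v_3)$, that is, $p_3\in t$. But $p_2$ and $p_3$ conflict, a contradiction. \qed
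\end{proof}

It remains to round $\mu$. Let $<$ be a partial order given by Lemma~\ref{conflict}. The points of each variable $v$ form a chain. Following this chain upwards, cut $[0,1)$ into consecutive intervals $I(p)=[\alpha(p),\beta(p))$, where the interval of $p=(v,a)$ has length $\mu_v(a)$.

Conflicting points receive disjoint intervals. To see this, let $p<q$ be points of $u$ and $v$, and draw $x$ from $\mu_{\{u,v\}}$. The point of $x$ at $u$ is at most $p$ with probability $\beta(p)$. Its point at $v$ is at least $q$ with probability $1-\alpha(q)$. These events cannot occur together, since the two points of $x$ would then conflict. Hence $\beta(p)\le\alpha(q)$.

For $\theta\in[0,1)$, put $f_\theta=\{p\mid\theta\in I(p)\}$. This set contains exactly one point of each variable and no two conflicting points. By Lemma~\ref{solution}, it is a solution. If $\theta$ is uniform, then $f_\theta(v)$ has distribution $\mu_v$, so the expected measure of $f_\theta$ is the value of $\mu$. No solution has smaller measure than this value. Therefore the instance has a solution exactly when the linear program is feasible, and the two optima are then equal.

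The optimum can thus be computed in polynomial time. To find an optimal solution, fix the variables one after another by constraints $(v,\{a\})$, each time choosing a value $a$ that leaves the optimum unchanged. This requires at most $|V|\,|A|$ further linear programs. Hence $F$ is $R$-tractable. \qed

\section{Questions for further work}

1. The completeness of $UG(R)$ cannot simply be deleted from Theorem~\ref{main}. If $R$ consists of a constant function and $F$ consists of the projections on $\{0,1\}$, then the local conditions are vacuous and $T_F^R$ is empty, yet $Inv(F)$ contains the relations of 3-SAT. Uppman's classification for arbitrary $R$ \cite{uppman} accordingly has a different criterion. How much of its proof can be shortened by the present method?

2. Lemma~\ref{conflict} concerns relations, and the rounding preserves only the distributions of single variables. Is there a similar argument for the conservative valued languages of \cite{kz}, where costs may depend on several variables?

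\end{document}
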